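\documentclass[a4paper]{scrartcl}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\begin{document}
\title{Short Proofs for Hard-Clustering with Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a mixture of Gaussians is a common way to cluster data. If every point has to be assigned to a single component, one arrives at complete-data maximum likelihood estimation (CMLE).

The classical heuristic for this problem, the CEM algorithm \cite{CG}, comes with no approximation guarantee. Bl\"omer, Brauer and Bujna \cite{BBB} gave two $(1+\eps)$-approximation algorithms for spherical Gaussians on non-degenerate instances. The first derives the variances from successive estimates of the optimal cost, the cluster costs and the cluster sizes. The second rests on a recursive sample-and-prune procedure.

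In this paper, we give short, self-contained proofs of both results. For the first, we show that the $K$-means cost of the sampled means already determines a sufficient range of variances, so the chain of estimates can be dropped. For the second, we replace the recursion by $K$ random draws, weighted by the logarithm of the distance to the points chosen so far. Both theorems come out with fewer hypotheses and fewer factors in the running time.
\end{abstract}

\section{Preliminaries}

We first recall the CMLE problem and the restrictions under which \cite{BBB} studies it. Then we rewrite the objective in the form used in both proofs.

\subsection{The Objective Function}

Let $X\subset\IR^d$ consist of $n$ points. A \emph{model} $\theta=\{(w_k,c_k,\sigma_k^2)\}_{k=1}^K$ is a mixture of $K$ spherical Gaussians, with positive weights $w_k$ that sum to one, means $c_k\in\IR^d$ and variances $\sigma_k^2>0$. The \emph{cost} of a point $x$ in a component $(w,c,\sigma^2)$ is
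\[ \frac d2\ln(2\pi\sigma^2)+\frac{\|x-c\|^2}{2\sigma^2}-\ln w\ . \]

\begin{problem}[CMLE]
For a model $\theta$ and a partition $\cC=\{C_1,\dots,C_K\}$ of $X$, let $\cL_X(\theta,\cC)$ be the total cost when the points of $C_k$ are assigned to the $k$-th component. Given $X$ and $K$, minimize $\cL_X(\theta,\cC)$.
\end{problem}

As in \cite{BBB}, we write $\cL_X(\cC)$ for the cost of $\cC$ under the best model, and $\cL_X(\theta)$ for the cost of $\theta$ when each point takes its cheapest component. The latter can be evaluated in time $\bigO(nKd)$.

\subsection{Well-Defined and Balanced Solutions}

A cluster with one point makes the cost unbounded below. The first of the following two restrictions excludes this and is a standing assumption in \cite{BBB}.

\begin{definition}[\cite{BBB}]
A partition $\cC$ of $X$ is a \emph{well-defined solution} if every cluster has at least two points and $\|x-y\|^2\ge 4d/\pi$ for all distinct $x,y\in X$. It is \emph{$f$-balanced}, for a number $f=f(K)>0$, if every cluster has at least $n/f$ points.
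\end{definition}

The least cost of a well-defined solution is $OPT(X,K)$, and a well-defined solution of this cost is \emph{optimal}. Summing the cluster sizes shows that $f$-balance forces $f\ge K$.

\subsection{Costs on a Logarithmic Scale}

We use the rescaled distance $\rho(x,y)=\sqrt{2\pi e/d}\;\|x-y\|$, and we specify a variance by its \emph{level} $t=\ln(2\pi e\sigma^2)$. The cost of $x$ in a component with weight $w$, mean $c$ and level $t$ is then
\begin{equation}\label{eq:point}
\frac d2\left(t-1+e^{-t}\rho(x,c)^2\right)-\ln w\ .
\end{equation}

Fix a well-defined solution $\cC$. It appears only in the analysis and is not known to the algorithms. Let $p_k=|C_k|/n$, let $\mu_k$ be the centroid of $C_k$, and let $r_k^2$ be the average of $\rho(x,\mu_k)^2$ over $C_k$. Expanding the square gives, for every $c\in\IR^d$,
\begin{equation}\label{eq:centroid}
\frac1{|C_k|}\sum_{x\in C_k}\rho(x,c)^2=r_k^2+\rho(c,\mu_k)^2\ .
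\end{equation}
We put
\[ a_k(c)=\ln\left(r_k^2+\rho(c,\mu_k)^2\right),\qquad A=\sum_{k=1}^K p_k\ln r_k^2\ ,\qquad H=-\sum_{k=1}^K p_k\ln p_k\ge0\ . \]

\begin{lemma}\label{lem:cost}
We have $r_k^2>5$ for all $k$, and hence $a_k(c)\ge1$ and $A\ge1$. Moreover,
\[ \cL_X(\cC)=n\left(\tfrac d2A+H\right). \]
\end{lemma}
\begin{proof}
Averaging \eqref{eq:centroid} over $c\in C_k$ shows that $2r_k^2$ is the average of $\rho^2$ over $C_k\times C_k$. At least half of these pairs consist of distinct points, and those have $\rho^2\ge8e$. So $r_k^2\ge2e>5$.

By \eqref{eq:point} and \eqref{eq:centroid}, the average cost of $C_k$ in a component is $\frac d2(t-1+e^{a_k(c)-t})-\ln w$. The bracket is smallest at $t=a_k(c)$, where it equals $a_k(c)$, and $a_k(c)$ is smallest at $c=\mu_k$. The best weights are $w_k=p_k$, because $\sum_kp_k\ln(w_k/p_k)\le\sum_k(w_k-p_k)=0$.
\end{proof}

\section{Main Results (Theorems \ref{thm:balanced} and \ref{thm:general})}

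Throughout, $\eps\in(0,1]$ and $\delta\in(0,1)$. Real arithmetic, $\exp$, $\ln$ and drawing a uniform random number take unit time. In running times, $\log z$ stands for $\max\{1,\log_2z\}$. The factor $d$ in our bounds is only the cost of an operation on vectors in $\IR^d$.

\begin{theorem}\label{thm:balanced}
Let $\cC$ be an $f$-balanced well-defined solution. From $X,K,f,\eps,\delta$ one can compute a model $\theta$ with
\[ \Pr\left[\cL_X(\theta)\le(1+\eps)\cL_X(\cC)\right]\ge1-\delta \]
in time
\[ n\,d\,\log(1/\delta)\;2^{\bigO\left(\frac K\eps\log f\right)}\ . \]
\end{theorem}

Since $K\le f$, choosing $\cC$ to be optimal gives the following.

\begin{corollary}\label{cor:opt}
If $X$ has an $f$-balanced optimal solution, then $n\cdot2^{\tilde\bigO(f/(\eps\delta))}$ operations on numbers and vectors suffice to find, with probability at least $1-\delta$, a model $\theta$ with $\cL_X(\theta)\le(1+\eps)\,OPT(X,K)$.
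\end{corollary}

This contains Theorem~13 and Corollary~14 of \cite{BBB}. Their Theorem~13 also requires each cluster to carry a $1/g(K)$ share of the summed cluster costs. Its running time has the further factor $K\log(\Gamma)\log(g(K))$, where $\Gamma$ grows with the optimal $K$-clustering diameter of $X$. (That bound suppresses the factor $d$, cf.\ \cite[Lemma~21]{BBB}, which is why Corollary~\ref{cor:opt} counts vector operations.)

\begin{theorem}\label{thm:general}
Let $\cC$ be any well-defined solution and let $\Delta=\max_{x,y\in X}\|x-y\|$. From $X,K,\eps,\delta$ one can compute a model $\theta$ with
\[ \Pr\left[\cL_X(\theta)\le(1+\eps)\cL_X(\cC)\right]\ge1-\delta \]
in time
\[ n\,d\,\log(1/\delta)\;2^{\bigO\left(\frac K\eps\log\frac K\eps\right)}\left(\log\log\Delta^2\right)^K\ . \]
\end{theorem}

This is Theorem~15 of \cite{BBB} with the factor $(\log f(K))^K$ removed from the running time. Balance therefore plays no role in it.

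\section{Proof of Theorem~\ref{thm:balanced}}

We keep the general plan of \cite{BBB}, which is to sample the means and to enumerate the other parameters. The proof has three steps.
\begin{itemize}
\item Section~\ref{sec:round} rounds weights and levels directly. It is the counterpart of \cite[Theorem~16]{BBB}, but needs no estimates of the sizes or costs of the clusters.
\item Section~\ref{sec:means} finds the means by the second-moment argument of Inaba, Katoh and Imai \cite{IKI}. Superset sampling is not needed.
\item Section~\ref{sec:range} contains the main simplification. It compares $\cC$ with a model of equal weights and equal variances, whose cost is well known to be governed by the $K$-means objective \cite{CG}. This one comparison replaces Gonzalez's algorithm, the search for the total cost and the search for the cluster costs \cite[Lemmas~21 and~22, Theorem~23]{BBB}.
\end{itemize}
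From now on, let
\[ \eta=\eps/12\ ,\qquad M=\lceil K/\eta\rceil\ ,\qquad m=\lceil2/\eta\rceil\ . \]

\subsection{Bound the Cost of Rounded Parameters}\label{sec:round}

For a tuple of means $\vec c=(c_1,\dots,c_K)$ let
\[ B=\sum_{k=1}^Kp_k\,a_k(c_k)\ge1\ . \]
We call $\vec c$ \emph{good} if $B\le(1+5\eta)A$. For a finite set $T$ of levels, let $\Theta(\vec c,T)$ consist of all models with means $\vec c$, levels in $T$, and weights $w_k=q_k/\sum_lq_l$ with $q_1,\dots,q_K\in\{1,\dots,M\}$. There are at most $(M|T|)^K$ such models.

\begin{lemma}[rounding]\label{lem:round}
Let $\vec c$ be good, and let $T$ be a finite geometric progression of ratio $1+\eta$ with
\[ 0<\min T\le\eta B\qquad\text{and}\qquad\max T\ge\max_ka_k(c_k)\ . \]
Then some $\theta\in\Theta(\vec c,T)$ satisfies $\cL_X(\theta)\le(1+\eps)\cL_X(\cC)$.
\end{lemma}
\begin{proof}
Let $t_k$ be the least element of $T$ with $t_k\ge a_k(c_k)$, and let $q_k=\lceil Mp_k\rceil$. Then
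\[ t_k\le(1+\eta)a_k(c_k)+\eta B\qquad\text{and}\qquad w_k\ge\frac{Mp_k}{M+K}\ge\frac{p_k}{1+\eta}\ . \]
Assign $C_k$ to the $k$-th component. By \eqref{eq:point}, \eqref{eq:centroid} and $t_k\ge a_k(c_k)$,
\[ \frac{\cL_X(\theta)}n\le\sum_kp_k\left(\tfrac d2t_k-\ln w_k\right)\le\tfrac d2(1+2\eta)B+H+\eta\le\tfrac d2(1+4\eta)B+H\ . \]
Now use Lemma~\ref{lem:cost} and $(1+4\eta)(1+5\eta)\le1+\eps$.
\end{proof}

\subsection{Draw Means from Uniform Samples}\label{sec:means}

A \emph{sample mean} is the average of $m$ points drawn independently and uniformly from $X$.

\begin{lemma}[cf.\ \cite{IKI}]\label{lem:mean}
For each $k$, a sample mean $c$ satisfies $a_k(c)\le\ln r_k^2+\eta$ with probability at least $p_k^m/2$.
\end{lemma}
\begin{proof}
With probability $p_k^m$, all $m$ points lie in $C_k$. Conditioned on this, they are independent and uniform in $C_k$, so $\rho(c,\mu_k)^2$ has expectation $r_k^2/m\le\eta r_k^2/2$. By Markov's inequality, it is at most $\eta r_k^2$ with conditional probability at least $1/2$. In that case $a_k(c)\le\ln r_k^2+\ln(1+\eta)$.
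\end{proof}

\subsection{Read the Range of the Variances off the Means}\label{sec:range}

Given $\vec c$ and $f$, we compute
\begin{equation}\label{eq:levels}
U=\ln\max\Big\{e,\ \frac1n\sum_{x\in X}\min_k\rho(x,c_k)^2\Big\}\ ,\qquad
T(\vec c)=\left\{U(1+\eta)^j:\ j=-J,\dots,J\right\},
\end{equation}
where $J=\lceil\log_{1+\eta}(2f^2/\eta)\rceil$. The number of these levels does not depend on $X$.

\begin{lemma}[range of the levels]\label{lem:range}
If $\cC$ is $f$-balanced and $\vec c$ is good, then some $\theta\in\Theta(\vec c,T(\vec c))$ satisfies $\cL_X(\theta)\le(1+\eps)\cL_X(\cC)$.
\end{lemma}
\begin{proof}
Let $b=\max_ka_k(c_k)\ge1$. By \eqref{eq:centroid}, the average in \eqref{eq:levels} is at most $\sum_kp_ke^{a_k(c_k)}\le e^b$. Together with $p_k\ge1/f$, this gives
\[ 1\le U\le b\le fB\ . \]
If $B\le2fU$, then $\min T(\vec c)\le\eta U/f\le\eta B$ and $\max T(\vec c)\ge2f^2U\ge fB\ge b$. So Lemma~\ref{lem:round} applies.

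Otherwise $B>2KU\ge U+2\ln K$. Take the model $\theta\in\Theta(\vec c,T(\vec c))$ in which all weights are $1/K$ and all levels are $U$, and assign each point to its nearest mean. By \eqref{eq:point} and the definition of $U$,
\[ \cL_X(\theta)\le n\left(\tfrac d2U+\ln K\right)\le n\,\tfrac d2B\le(1+5\eta)\cL_X(\cC)\ .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
The algorithm runs $\lceil(2f^m)^K\ln(1/\delta)\rceil$ independent trials of the following form and returns the cheapest model it has seen.
\begin{enumerate}
\item Draw $K$ independent sample means $\vec c=(c_1,\dots,c_K)$.
\item Evaluate $\cL_X(\theta)$ for all $\theta\in\Theta(\vec c,T(\vec c))$.
\end{enumerate}
By Lemma~\ref{lem:mean}, a trial has $B\le A+\eta\le(1+\eta)A$ with probability at least $(2f^m)^{-K}$. So with probability at least $1-\delta$ some trial draws a good tuple, and Lemma~\ref{lem:range} gives the guarantee.

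Since $K\le f$, a trial evaluates at most $(M(2J+1))^K\le(2f/\eps)^{\bigO(K)}$ models, each in time $\bigO(nKd)$. As $m=\bigO(1/\eps)$, the running time follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Without balance, uniform samples may miss the small clusters. In \cite{BBB} they are found by the sample-and-prune recursion of Ackermann, Bl\"omer and Sohler \cite{ABS}, whose analysis has to charge for wrongly assigned points. We instead leave every point in its own cluster. An inaccurate mean is compensated by a larger variance, and this costs only logarithmically.
\begin{itemize}
\item Section~\ref{sec:seed} finds crude means by a variant of $k$-means++ seeding \cite{AV}. The analysis follows the cluster-by-cluster covering argument of Aggarwal, Deshpande and Kannan \cite{ADK}, with squared distances replaced by their logarithms. For approximation schemes for $k$-means based on adaptive sampling, see \cite{JKS,BJK}.
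\item Section~\ref{sec:combine} uses crude means for the small clusters and sample means for the large ones. A similar division between adaptive and uniform sampling is used for min-sum clustering in \cite{KLRSZ}.
\end{itemize}

\subsection{Find Crude Means by Sampling with Logarithmic Distances}\label{sec:seed}

Start with $S=\{x_0\}$ for an arbitrary $x_0\in X$. In each of $K$ steps, add to $S$ a point $x\in X$ drawn with probability proportional to
\[ \phi(x)=\ln\left(1+\rho(x,S)^2\right),\qquad\text{where }\rho(x,S)=\min_{s\in S}\rho(x,s)\ . \]
Since $n\ge2K$, these numbers are never all zero.

For the current set $S$, let $s_k\in S$ be a point nearest to $\mu_k$. We call $C_k$ \emph{covered} if $\rho(s_k,\mu_k)\le4r_k$, and we put
\[ F=\sum_{k:\ C_k\text{ not covered}}p_k\,a_k(s_k)\ . \]
As $S$ grows, covered clusters stay covered and $F$ does not increase.

\begin{lemma}[crude means]\label{lem:seed}
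With probability at least $(\eta/14)^K$, the final set $S$ has $F\le\eta A$.
\end{lemma}
\begin{proof}
Consider a step that starts with $F>\eta A$. By concavity of the logarithm and \eqref{eq:centroid}, the average of $\phi$ over $C_k$ is at most $\ln(1+e^{a_k(s_k)})$. This is always at most $2a_k(s_k)$. For a covered cluster it is at most $\ln(1+17r_k^2)\le3\ln r_k^2$, because $r_k^2>5$. Hence
\[ \sum_{x\in X}\phi(x)\le n(3A+2F)\le5nF/\eta\ . \]

Now let $C_k$ be uncovered. By Markov's inequality, at least three quarters of its points $x$ satisfy $\rho(x,\mu_k)\le2r_k$, and drawing any of them covers $C_k$. For such a point, the triangle inequality gives
\[ y:=\rho(x,S)\ge\rho(s_k,\mu_k)-2r_k\ge\tfrac12\rho(s_k,\mu_k)\ge2r_k\ . \]
In particular $y^2>5$. Thus $r_k^2+\rho(s_k,\mu_k)^2\le5y^2\le y^4$, and so $\phi(x)\ge a_k(s_k)/2$. Summed over all uncovered clusters, these points have $\phi$-mass at least $\frac38nF$. The step therefore covers a new cluster with probability at least $3\eta/40\ge\eta/14$.

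This holds whatever happened in earlier steps. So with probability at least $(\eta/14)^K$, each of the $K$ steps either starts with $F\le\eta A$ or covers a new cluster. In that event $F\le\eta A$ at the end, since $F=0$ once all $K$ clusters are covered.
\end{proof}

\subsection{Combine Crude Means and Sample Means}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $x_0\in X$ and let $R=\max_{x\in X}\rho(x,x_0)$. Let $T$ be the progression $\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$, up to its first term that is at least $\ln(4R^2)$. A trial proceeds as follows.
\begin{enumerate}
\item Draw $S$ as in Section~\ref{sec:seed}.
\item Independently for each $k$, toss a fair coin. On heads let $c_k$ be a sample mean, and on tails a uniformly random element of $S$.
\item Evaluate $\cL_X(\theta)$ for all $\theta\in\Theta(\vec c,T)$.
\end{enumerate}
The algorithm runs $\lceil\ln(1/\delta)/P\rceil$ independent trials, where $P=\left(\frac\eta{56}(\eta/K)^m\right)^K$, and returns the cheapest model it has seen.

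Call $C_k$ \emph{large} if $p_k\ge\eta/K$, and \emph{small} otherwise. Condition on a set $S$ with $F\le\eta A$. A large cluster gets $a_k(c_k)\le\ln r_k^2+\eta$ with probability at least $\frac14(\eta/K)^m$, by Lemma~\ref{lem:mean}. A small cluster gets $c_k=s_k$ with probability at least $\frac1{2(K+1)}\ge\frac14(\eta/K)^m$. By Lemma~\ref{lem:seed}, a trial has $F\le\eta A$ and all these $K$ events with probability at least $P$.

In such a trial, each small covered cluster has $a_k(c_k)\le\ln(17r_k^2)\le\ln r_k^2+3$, and the $p_k$ of these clusters sum to at most $\eta$. The small uncovered clusters contribute at most $F$ to $B$. Hence
\[ B\le A+\eta+3\eta+F\le(1+5\eta)A\ , \]
so $\vec c$ is good. With probability at least $1-\delta$, this happens in some trial. All points and all means lie within $\rho$-distance $R$ of $x_0$, so $a_k(c_k)\le\ln(4R^2)\le\max T$ by \eqref{eq:centroid}. Also $\min T=\eta\le\eta B$. Lemma~\ref{lem:round} now gives the guarantee.

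Finally, $R^2\le2\pi e\Delta^2$ implies $|T|=\bigO(\eta^{-2}\log\log\Delta^2)$. A trial takes time $\bigO(nKd\,(M|T|)^K)$, and $1/P=2^{\bigO((K/\eps)\log(K/\eps))}$. This yields the running time.
\end{proof}

\section{Special Cases}

\subsection{Instances of Large Diameter}

When $\Delta$ is very large, it pays to combine the two algorithms.

\begin{corollary}
If $\cC$ is $f$-balanced and $f$ is given, the factor $(\log\log\Delta^2)^K$ in Theorem~\ref{thm:general} can be replaced by $(\log f)^K$. In particular, it can always be replaced by $(\log n)^K$.
\end{corollary}
\begin{proof}
In Section~\ref{sec:combine}, use $T(\vec c)$ and Lemma~\ref{lem:range} in place of $T$ and Lemma~\ref{lem:round}. We have $|T(\vec c)|=\bigO(\eta^{-2}\log f)$, and every well-defined solution is $n$-balanced.
\end{proof}

\subsection{Equal Weights}

In the uniform variant of CMLE \cite[Problem~33]{BBB}, the term $-\ln w$ is omitted from the cost of a point.

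\begin{corollary}
Theorems~\ref{thm:balanced} and~\ref{thm:general} also hold for the uniform variant.
\end{corollary}
\begin{proof}
Now the cost of $\cC$ is $n\frac d2A$. The cost estimates in Lemmas~\ref{lem:round} and~\ref{lem:range} remain valid when the terms that come from the weights are deleted. The sampling of the means is unchanged.
\end{proof}

\begin{thebibliography}{KLRSZ26}

\bibitem[ABS10]{ABS}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler.
Clustering for metric and nonmetric distance measures.
\emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[ADK09]{ADK}
A.~Aggarwal, A.~Deshpande, and R.~Kannan.
Adaptive sampling for $k$-means clustering.
In \emph{Proc.\ APPROX-RANDOM}, 2009.

\bibitem[AV07]{AV}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{Proc.\ SODA}, pages 1027--1035, 2007.

\bibitem[BBB16]{BBB}
J.~Bl\"omer, S.~Brauer, and K.~Bujna.
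Hard-clustering with Gaussian mixture models.
arXiv:1603.06478, 2016.

\bibitem[BJK15]{BJK}
A.~Bhattacharya, R.~Jaiswal, and A.~Kumar.
Faster algorithms for the constrained $k$-means problem.
arXiv:1504.02564, 2015.

\bibitem[CG92]{CG}
G.~Celeux and G.~Govaert.
A classification EM algorithm for clustering and two stochastic versions.
\emph{Computational Statistics \& Data Analysis}, 14(3):315--332, 1992.

\bibitem[IKI94]{IKI}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{Proc.\ SoCG}, pages 332--339, 1994.

\bibitem[JKS14]{JKS}
R.~Jaiswal, A.~Kumar, and S.~Sen.
A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems.
\emph{Algorithmica}, 70(1):22--46, 2014.

\bibitem[KLRSZ26]{KLRSZ}
Karthik C.~S., E.~Lee, Y.~Rabani, C.~Schwiegelshohn, and S.~Zhou.
A fixed parameter sublinear time approximation scheme for metric min-sum clustering.
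arXiv:2610.15148, 2026.

\end{thebibliography}
\end{document}
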